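# Greedy Ordinal-Poisson Causal Discovery Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shaska, Mitra, Wang, and Johnson learn causal graphs with ordinal and Poisson nodes by minimizing the Bayesian information criterion (BIC). For large graphs they use a greedy search over edge additions, deletions, and reversals. We prove that this search, started from the empty graph, can be exponentially slow even when the model is correctly specified, fully observed, and identifiable. For every large $d$, we construct a $d$-node network on which, for every sample size $n\ge Cd\log d$, the search reverses a single edge at least $2^{d/22}$ times with high probability. The counts in this network are exponentially large, but for polynomial $n$ the data have polynomial bit length. We also give a four-node graph and an open set of parameters on which the same search orients both Poisson-to-ordinal edges backwards, with probability tending to one.**

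***Index Terms*—causal discovery, greedy search, lower bounds, identifiability**

## I. Introduction

An identifiability theorem says that the distribution of the data determines the causal graph. Finding that graph also requires an algorithm. For data that mix ordinal variables and counts, Shaska, Mitra, Wang, and Johnson [1] established bivariate identifiability outside a null set of parameters, following the ordinal results of [2] and the Poisson results of [3]. They estimate the graph by minimizing the BIC. Since there are too many directed acyclic graphs (DAGs) to enumerate, they propose a greedy search for larger problems. Their simulations report accurate recovery on up to six nodes.

Identifiability has since been strengthened. Mishra and Mitra [4] orient every ordinal-Poisson edge of a given skeleton at every parameter value, provided the ordinal nodes have at least three levels. For generalized linear DAGs, [5] gives finite-sample guarantees for global minimizers of a penalized likelihood. These results do not concern the greedy search. The cost of one iteration of that search is bounded in [2], but the number of iterations is not. Other greedy methods do have guarantees under suitable assumptions, including search over equivalence classes [6] and a polynomial-time method that builds a causal order node by node [7]. We ask whether such guarantees are possible for the search in [1].

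Known hardness results do not settle this. Large-sample structure learning is NP-hard for distributions generated with hidden variables [8], and the local-search hardness results of [9] take the local scores as input. Exponentially long improving sequences are known for weighted satisfiability and related problems [10], [11], including under steepest ascent [12]. We borrow two ideas from that literature: rapidly decreasing weights, and gadgets that double the number of moves. Our setting has three further obstacles. The scores come from a small random sample, every pair of nodes is a candidate edge, and the true parents of every node are available to the search. To our knowledge, no superpolynomial lower bound was known for this search on samples from a fully observed, correctly specified model.

For the search started from the empty graph, we prove the following.

1) On an identifiable $d$-node network, it makes $2^{\Omega(d)}$ moves with high probability, for every $n\ge Cd\log d$.
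2) These moves each improve the BIC by at least one. With polynomially many samples, that many such moves are possible only if some counts are exponentially large.
3) On a four-node graph it is inconsistent for an open set of parameters. Consistency therefore fails even in the almost-everywhere sense used for identifiability in [1].

Section II gives the model and the algorithm, and Section III states the results. Section IV builds a combinatorial process with exponentially many steps. Section V embeds it in a network, and Section VI concludes. The remaining proofs are in the Appendix.

Notation: Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A *source* is a node without parents.

## II. Problem Setup

We use the model of [1]. Each node of a DAG $\mathcal G$ with edge set $\mathcal E$ has a known type. Given the vector $\boldsymbol p$ of its parents' values, it is distributed as follows.

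- *Ordinal*: It takes values in $\{1,\dots,L\}$ and is at most $l$ with probability $F(\theta_l-\boldsymbol\beta^\top\boldsymbol p)$. Here $F$ is the logistic function and $0=\theta_1<\dots<\theta_{L-1}$. A source has an arbitrary positive mass function $\boldsymbol\pi$.
- *Poisson*: It takes values in $\{0,1,\dots\}$ and has rate $\exp(\boldsymbol\alpha^\top\boldsymbol p)$. A source has an arbitrary positive rate.

A *network* is a DAG together with such parameters, with nonzero weights on all edges. Every network has full support. Our constructions use $L=3$.

We observe $n$ independent draws. Put $D(y,\rho)=y\log(y/\rho)-y+\rho$, which satisfies
$$(\sqrt y-\sqrt\rho)^2\le D(y,\rho)\le (y-\rho)^2/\rho .$$
Consider a node $v$ with parent set $S$. If $v$ is Poisson, its *loss* $\mathcal L_v(S)$ is the infimum over its parameters of the sum of $D(\text{value},\text{fitted rate})$ over the observations. If $v$ is ordinal, its loss is the infimum of the negative log-likelihood. Up to a term that does not depend on the graph, the criterion of [1] is
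$$\mathrm{BIC}(\mathcal G)=2\sum_v\mathcal L_v(\text{parents of }v)+|\mathcal E|\log n. \tag{1}$$
Losses are nonnegative, and an ordinal node has loss at most $n\log(2L)$. Enlarging a nonempty parent set cannot increase the loss. Giving a source its first parent can, because the regressions have no intercept.

The *neighbors* of a DAG are the DAGs obtained by adding, deleting, or reversing one edge. *Greedy search* moves to a neighbor of least BIC, with arbitrary tie-breaking, as long as this lowers the BIC. The starting graph is not specified in [1]. We take it to be empty throughout.

## III. Main Results

### A. Definitions

**Definition 1.** *A network is identifiable if every DAG that can represent its distribution, with zero weights allowed, contains all of its edges.*

### B. Running Time and Consistency

**Theorem 1.** *For every sufficiently large $d$ there is an identifiable $d$-node network with the following property. For every $n\ge Cd\log d$, with probability at least $1-1/d$, greedy search from the empty graph reverses the edge between one fixed pair of nodes at least $2^{d/22}$ times. Each of these reversals lowers the BIC by at least $n$. If $n\le2^d$, then on the same event every observed count has $O(d^4)$ bits.*

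*Proof.* See Appendices VII-A and VII-B. □

Dynamic programming finds a global minimizer of (1) using $d2^{d-1}$ regressions [13]. In the worst case, therefore, greedy search saves at most a constant factor in the exponent over exact optimization.

The large counts are needed, in the following sense.

**Proposition 1.** *If all observed counts are at most $B\ge1$, then greedy search from the empty graph makes at most $2nd\max\{\log L,\,1+B\log B\}$ moves that lower the BIC by at least one.*

*Proof.* Fit each ordinal source uniformly and each Poisson source with rate one. This bounds (1) at the empty graph by the stated quantity, and (1) is nonnegative. □

The search can also stop at the wrong graph.

**Theorem 2.** *Consider the DAG with edges $O\to X_1$, $O\to X_2$, $X_1\to Y$, and $X_2\to Y$, where $O,Y$ are ordinal with $L=3$ and $X_1,X_2$ are Poisson. On a nonempty open set of parameters, the output of greedy search from the empty graph contains $Y\to X_1$ and $Y\to X_2$ with probability tending to one as $n\to\infty$. Almost all of these networks are identifiable. For those that are, the BIC of the output exceeds that of the true graph by $\Omega(n)$, with probability tending to one.*

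*Proof.* See Appendices VII-A and VII-C. □

## IV. A Long Sequence of Repairs

The reversals in Theorem 1 occur in a star with a *hub* $Y$ and a *leaf* $X_a$ for each *item* $a$. An item is *on* if $X_a\to Y$ is present, *off* if $Y\to X_a$ is present, and *unset* otherwise. To *switch* an item is to reverse its edge.

A *clause* consists of an *owner* and a set of *helpers*. It is satisfied when some helper is a parent of the owner. We use two kinds.

- The clause $\{a,b\}$ has owner $Y$ and helpers $X_a,X_b$, so it asks that $a$ or $b$ be on. The clause $\{a\}$ is defined likewise.
- The clause $[a]$ has owner $X_a$ and helper $Y$, so it asks that $a$ be off.

Fix $m$. The items are $t_0$, $p_{m+1}$, and $p_i,\bar p_i,q_i,\bar q_i,t_i,\bar t_i$ for $1\le i\le m$. *Level* $i$ consists of two ordered lists:
$$\begin{aligned}
\mathcal F_i:\ &\{p_i,\bar p_i\},\ [\bar p_i],\ \{p_i,q_i\},\ \{\bar p_i,\bar q_i\},\ \{q_i,t_i\},\ \{\bar q_i,\bar t_i\},\\
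&[q_i],\ [\bar q_i],\ \{q_i,p_{i+1}\},\ \{\bar q_i,p_{i+1}\},\ [p_{i+1}];\\
\mathcal S_i:\ &\{\bar p_i,t_i\},\ \{p_i,\bar t_i\},\ [t_i],\ [\bar t_i].
\end{aligned}$$
The full list, in decreasing order of priority, is
$$\{p_1,t_0\},\ [p_1],\ \{p_1\},\ \mathcal F_1,\dots,\mathcal F_m,\ \mathcal S_m,\dots,\mathcal S_1,\ \{t_0\}. \tag{2}$$
A *repair* of an unsatisfied clause turns one item on or off so as to satisfy that clause without falsifying an earlier one.

**Lemma 1.** *Start with $p_1$ on and all other items unset. Repeatedly apply any repair of the first clause that has one. Then $p_{m+1}$ is switched at least $2^m$ times.*

*Proof.* Each repair improves the vector of satisfied clauses lexicographically, so the process ends.

Say that level $i$ is *at rest* if $p_{i+1}$ is on and $(p_i,\bar p_i,q_i,\bar q_i,t_i,\bar t_i)$ equals
$$(\text{on, off, off, on, on, off})\quad\text{or}\quad(\text{off, on, on, off, off, on}).$$
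Suppose that $p_i$ is set and no clause of level $i$ has a repair. Then the other items of the level are set, since otherwise a clause $[a]$ would have a repair. If $p_i$ is on, the clauses
$$[\bar p_i],\quad \{\bar p_i,\bar q_i\},\quad \{\bar p_i,t_i\},\quad [q_i],\quad [\bar t_i],\quad \{q_i,p_{i+1}\}$$
successively force the first rest state. If $p_i$ is off, then $\{p_i,\bar p_i\}$ forces $\bar p_i$ on. The same argument with bars exchanged then gives the second rest state.

We prove the following claim by downward induction on $i$. Suppose that $p_i$ has just been switched, that levels $i,\dots,m$ were at rest before the switch, and that no clause before $\mathcal F_i$ now has a repair. Then only clauses of these levels are repaired until none of them has a repair. Meanwhile $p_{m+1}$ is switched at least $2^{m+1-i}$ times. For $i=m+1$ we count the initial switch, and there is nothing to prove.

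The clauses of levels $i,\dots,m$ are consecutive in (2), and they share only the item $p_i$ with earlier clauses. Their repairs cannot change $p_i$: turning it on falsifies $[p_i]$, and turning it off satisfies none of them. Hence no earlier clause acquires a repair.

If $p_i$ was switched off, the process continues as follows.

1) The items $\bar p_i$ and $q_i$ are turned on. The item $\bar q_i$ must stay on, because $\bar t_i$ is off.
2) The item $p_{i+1}$ is turned off, after which no clause of $\mathcal F_i$ has a repair. The induction hypothesis applies, and the later levels return to rest.
3) The clause $\{p_i,\bar t_i\}$ turns $\bar t_i$ on. Then $[\bar q_i]$ turns $\bar q_i$ off.
4) The item $p_{i+1}$ is turned on, after which no clause of $\mathcal F_i$ has a repair. The induction hypothesis applies again.

If $p_i$ was switched on, then $\bar p_i$ is first turned off, and the remaining steps occur with bars exchanged. This proves the claim.

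Until $\{t_0\}$ is repaired, $t_0$ is unset and the first clause keeps $p_1$ on. When $\{t_0\}$ is repaired, no earlier clause has a repair, so all levels are at rest. The next repair switches $p_1$ off, and the claim applies with $i=1$. □

## V. The Network

Take $m$ large and put
$$\sigma=2^{m^4},\qquad \varepsilon=\sigma^{-20},\qquad K=\sigma^{14}.$$
Give each of the $15m+3$ clauses $\beta$ other than $\{p_1\}$ a scale $s_\beta$. The last clause has scale $2^m\sigma$. Each earlier scale is $2^m$ times the next, except that the first is three times the second. Thus $\sigma\le s_\beta\le 2^{16m^2}\sigma$.

Each observation has one of $2^r$ *contexts*, labeled by $\{1,2\}^r$, where $r$ is the least integer with $2^r\ge4(15m+7)$.

- Each clause other than $\{p_1\}$ is a context, with the same owner and helpers.
- There are two *$H$-masks* and two *$W$-masks*. They have no owner. In each pair, one has helper $Y$ and the other has all the leaves as helpers.
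- The remaining contexts, at least three quarters of the total, are *idle*. They have no owner or helpers.

### A. Ordinal Nodes

The source $O_0$ has mass function close to $(1,0,0)$. The sources $O_1,\dots,O_r$ have mass functions close to $(\frac12,\frac12,0)$. Each non-idle context $\kappa$ has an *indicator* node $Z_\kappa$, with thresholds $(0,M)$ and linear predictor
$$M\Big(\tfrac12O_0-\sum_{j:\kappa_j=1}(O_j-O_0)-\sum_{j:\kappa_j=2}(2O_0-O_j)\Big).$$
Call an observation *coded* if $O_0=1$, the vector $(O_1,\dots,O_r)$ labels a context, and $Z_\kappa=1+\mathbb 1\{\text{the context is }\kappa\}$ for every indicator. We choose $M$ and the source distributions last, so uncoded observations can be made as unlikely as we wish.

On coded observations, any function of the context that is constant on idle contexts is linear in $O_0$ and the indicators. Each Poisson node can therefore be given a context-dependent *baseline* rate. Edges whose weight is zero are omitted.

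### B. Poisson Nodes

There are three *auxiliary* nodes $H,W,W'$, with the following baselines.

| Context | $H$ | $W$ | $W'$ |
|---|---|---|---|
| clause owned by $Y$ | $\log2$ | $22\sigma^2\log\sigma$ | $\varepsilon$ |
| clause owned by a leaf | $\log 2$ | $\varepsilon$ | $22\sigma^2\log\sigma$ |
| either $H$-mask | $K$ | $\varepsilon$ | $\varepsilon$ |
| first $W$-mask | $\log2$ | $2K$ | $3K$ |
| second $W$-mask | $\log2$ | $3K$ | $2K$ |
| idle | $\log2$ | $\varepsilon$ | $\varepsilon$ |

The rate of $H$ is its baseline. The rates of $W$ and $W'$ are their baselines times $\sigma^{-40H}$. We call $H=0$ *heads* and $H>0$ *tails*.

The hub and leaves are the *core* nodes. The baseline of a core node is $s_\beta\sigma^{-22}$ in a context $\beta$ that it owns, $\sigma^{1/4}$ where it is a helper, and $\sigma^{-42}$ elsewhere. The one exception is that $X_{t_0}$ has baseline $3$ in the context $\{p_1,t_0\}$. The rates are the baselines multiplied by
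$$e^{(W-2W')/\sigma^2}\ \text{ for the hub},\qquad e^{(W'-2W)/\sigma^2}\ \text{ for each leaf}.$$

The network has $21m+r+14$ nodes. For a given large $d$, take $m=\lceil d/22\rceil$ and add indicators of idle contexts until there are $d$ nodes.

In context $\beta$, the owner is close to $s_\beta$ on heads and zero on tails, while the helpers are positive only on tails. Making a helper a parent of the owner thus removes a loss proportional to $s_\beta$. Sampling perturbs the size of this loss but not the condition for removing it, so the priorities in (2) survive.

The auxiliary nodes would remove these losses as well. However, their extreme values in the masks prevent any one of them from doing so alone. The exceptional baseline creates the clause $\{p_1\}$, which leads the search to the starting state of Lemma 1.

## VI. Conclusions

Identifiability does not make the greedy search of [1] efficient or consistent. From the empty graph, it can make exponentially many moves on typical data of polynomial size, and it can reverse Poisson-to-ordinal edges on an open set of parameters. The running-time construction uses unbounded in-degrees and exponentially large counts. We do not know whether in-degrees can be bounded, or whether the lower bound survives random restarts or larger neighborhoods.

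## VII. Appendix

### A. Identifiability of Both Networks

We show that both networks are identifiable for almost every choice of the source distributions.

Let $O$ be an ordinal source with mass function $\boldsymbol\pi$, and let $\boldsymbol V$ be a vector of other nodes that is not independent of $O$. The vector with entries $k_l=\mathbb P(\boldsymbol V=\boldsymbol v\mid O=l)$ does not depend on $\boldsymbol\pi$, and some two values of $\boldsymbol v$ give non-proportional vectors. If $O$ given $\boldsymbol V$ follows an ordered logit model, then for every $\boldsymbol v$,
$$e^{\theta_2}-1=\frac{\pi_2}{\pi_1\pi_3}\cdot\frac{k_2}{k_1k_3}\sum_{l}\pi_lk_l .$$
Equating the right sides at those two values gives a nontrivial linear equation in $\boldsymbol\pi$. There are finitely many choices of $O$ and $\boldsymbol V$. By Fubini's theorem, almost every choice of source distributions avoids all these equations. Fix such a choice.

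Let $\mathcal G'$ represent the same distribution as the true graph $\mathcal G$, and delete its zero-weight edges. By the preceding paragraph, the ordinal sources of $\mathcal G$ are sources of $\mathcal G'$. Let $\mathcal A$ initially consist of these nodes. Repeatedly add to $\mathcal A$ a node whose parents in both graphs lie in $\mathcal A$. The two conditional laws of such a node coincide, so by full support its weights and parents coincide. It remains to show that a node can always be added.

We use the overdispersion idea of [3]. In either graph, a Poisson node outside $\mathcal A$ is, given $\mathcal A$, a Poisson mixture over its rate. If its parents in one graph lie in $\mathcal A$, this mixture is exactly Poisson. The generating function determines the mixing law, so its rate in the other graph is also a function of the nodes in $\mathcal A$. By full support, its parents in that graph lie in $\mathcal A$ too.

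For the network of Section V, take the first node outside $\mathcal A$ in a topological order of $\mathcal G'$. It is either Poisson or an indicator, and the true parents of an indicator are sources. In both cases it can be added. For the network of Theorem 2, add $X_1$, then $X_2$, and then the last node $Y$. □

### B. Proof of Theorem 1

Asymptotic notation refers to $m\to\infty$ and is uniform in $n$.

**Step 1: The sample.** Call an observation *clean* if it is coded and every Poisson node is within $\sigma^{1/10}\sqrt\rho$ of its conditional rate $\rho$. Generate a coded observation in topological order. Until this condition first fails, every rate is at most $2\varepsilon$ or at least $\frac12$. Poisson tail bounds then show that a coded observation is unclean with probability at most $\sigma^{-19}$.

Substituting into the rates gives the following facts about clean observations.

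- On tails, $W=W'=0$. The helpers lie in $[1,2\sigma^{1/4}]$, except that the helper with baseline $3$ may vanish. All other core nodes vanish.
- On heads, the owner, if there is one, is within $\sigma^{3/4}$ of $s_\beta$. All other core nodes vanish.
- Outside the $H$-masks, $H\le\sigma$. Inside them, $H=(1+o(1))K$.
- Outside the $W$-masks, $W,W'\le\sigma^3$, and both vanish in idle contexts. On heads inside the $W$-masks, they equal $1+o(1)$ times their baselines.

Let $T$ be the sum of the core nodes. Given a context and $H$, let $\lambda,\lambda'$ be the rates of $W,W'$, and let $b$ be the baseline of the hub. The fourth moment of the hub's rate is
$$b^4\exp\big(\lambda(e^{4/\sigma^2}-1)+\lambda'(e^{-8/\sigma^2}-1)\big).$$
The exponent is negative in the $W$-masks, and in every context the expression is at most $2\max_\beta s_\beta^4$. The leaves are symmetric. Hence $\mathbb E[(1+T)^4\mid\text{coded}]\le\sigma^5$. The same formula shows that all moments are finite given any values of the ordinal nodes.

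Put $U=\sigma^2(1+T)^2$ for coded observations and $U=\sigma^{100m}(1+T)^2$ otherwise. By Cauchy–Schwarz, and by making uncoded observations sufficiently rare, we have $\mathbb E[U;\text{unclean}]\le1$. We may also assume that $\mathbb P(\text{unclean})\le\sigma^{-18}$, and that $\mathbb E D(\xi,K)=O(K)$ for every Poisson node $\xi$.

Define the following *groups* of clean observations:

- the heads, and the tails, in each context other than an $H$-mask;
- those with $H\ge K$, and those with $H\le K-\sqrt K$, in each $H$-mask;
- the tails with $X_{t_0}=0$ in the context $\{p_1,t_0\}$.

There are $O(m)$ groups, each of probability at least $c/m$. For $n\ge Cd\log d$, the Chernoff and Markov inequalities show that the following hold together with probability at least $1-1/d$.

1) Each group has size within $1\%$ of its expectation.
2) The sum of $U$ over unclean observations is at most $n\sigma$.
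3) The total loss of the empty graph is at most $m^{5/2}nK$.
4) If $n\le2^d$, all observations are clean.

We work on this event. Property 4 bounds all counts by $4K$, which gives the claim about bit length.

**Step 2: Losses of core nodes.** Consider the clean observations in a clause context $\beta$. Let $h_\beta$ be the number of heads, and let $N_\beta$ be the sum of the owner's values. Let $u_\beta(S)$ be the number of tails on which all core nodes in $S$ vanish. Define
$$f_\beta(S)=N_\beta\log\big(1+u_\beta(S)/h_\beta\big),\qquad w_\beta=f_\beta(\emptyset).$$
The weight $w_\beta$ is within $3\%$ of $n2^{-r-1}s_\beta\log2$. In particular, $mn\sigma+\log n=o(w_\beta)$. For every clause but the first, $f_\beta(S)$ is zero if $S$ contains a helper and equals $w_\beta$ otherwise.

A parent set of a core node $v$ is *admissible* if it contains only neighbors of $v$ in the star and indicators of clauses owned by $v$. In the next lemma, $\beta$ ranges over the contexts owned by $v$, and an empty maximum is zero.

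**Lemma 2.** *If $S$ is admissible, then*
$$\mathcal L_v(S)\le\sum_{\beta:Z_\beta\in S}f_\beta(S)+m^5\sum_{\beta:Z_\beta\notin S}w_\beta+O(n\sigma). \tag{3}$$
*If $S$ is an admissible set together with at most one arbitrary node, then*
$$\mathcal L_v(S)\ge\sum_\beta f_\beta(S)+9\max_{\beta:Z_\beta\notin S}w_\beta-O(n\sigma). \tag{4}$$

*Proof of (3).* Suppose $S$ contains $k$ indicators. For each of them put $\nu_\beta=N_\beta/(h_\beta+u_\beta(S))$, and let $\nu_0=(\prod\nu_\beta)^{1/(k+1)}$. Since $k\le15m+3$ and $1\le\nu_\beta\le2^{16m^2+1}\sigma$, we have $1\le\nu_0\le\sigma$.

Give $Z_\beta$ the coefficient $\log(\nu_\beta/\nu_0)$, and give each core parent the coefficient $-2\log\sigma$. If $S$ is empty, use rate one. On a coded observation whose core parents vanish, the fitted rate is $\nu_\beta$ in these $k$ contexts and $\nu_0$ elsewhere.

Suppose $Z_\beta\in S$. The heads in $\beta$, together with the $u_\beta(S)$ tails, contribute exactly
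$$f_\beta(S)+\sum_{\text{heads}}D(y,N_\beta/h_\beta).$$
The last sum is at most $\sum D(y,s_\beta)\le h_\beta\sigma$. The other clean tails in $\beta$ contribute at most one each.

If $Z_\beta\notin S$, the heads in $\beta$ contribute at most $\sum(y\log y+\sigma)\le m^5w_\beta+h_\beta\sigma$.

On every remaining clean observation, either $v=0$ or all core nodes are at most $2\sigma^{1/4}$. Each therefore contributes at most $2\sigma$. An unclean observation contributes at most $U$. Summing proves (3).

*Proof of (4).* It suffices to consider coefficients with total loss at most $n\sigma^2$. Every group then contains an observation with $D\le\sigma^3$. At such an observation the fitted log-rate is at most $2\sigma^3$, and if $v\ge1$ it is also at least $-2\sigma^3$.

Suppose the extra node is auxiliary, with coefficient $\gamma$. Consider the masks in which $v$ is a helper. On clean observations in these masks, the other parents of $v$ are constant.

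- If the extra node is $H$, the two groups in the $H$-mask give $|\gamma|\sqrt K\le4\sigma^3$.
- If it is $W$ or $W'$, the heads and tails in the $W$-mask give $\gamma K\le4\sigma^3$.

Call a clean observation a *rival* for $\beta$ if it is a tail in $\beta$ or lies in an idle context, and it agrees with the heads in $\beta$ on all ordinal and core nodes of $S$. A rival has $v=W=W'=0$ and $H\le\sigma$. By the bounds on $\gamma$, its fitted rate is at least $1-1/\sigma$ times that of every head in $\beta$. If $S$ contains no auxiliary node, these rates are equal.

We have $\min_\rho\{D(y,\rho)+a\rho\}=y\log(1+a)$. Hence the heads in $\beta$, together with any $R$ rivals, contribute at least
$$N_\beta\log\big(1+(1-1/\sigma)R/h_\beta\big)\ge N_\beta\log(1+R/h_\beta)-2N_\beta/\sigma .$$
For every $\beta$, use its $u_\beta(S)$ rival tails. For the heaviest $\beta$ with $Z_\beta\notin S$, use the idle rivals as well. The set $S$ contains at most one ordinal node besides the indicators of clauses owned by $v$. So at least $2^r/4$ idle contexts supply rivals, and $R/h_\beta\ge m$. For large $m$ we have $N_\beta\log m\ge f_\beta(S)+9w_\beta$. The sets of observations used for different $\beta$ are disjoint, so summing proves (4). □

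**Step 3: Auxiliary nodes.** The search never visits a graph in which an auxiliary node has another auxiliary node as its only parent. We show that such a node has loss at least $c(n/m)K\log K\ge cm^3nK$. This exceeds the total loss of the empty graph, by property 3.

If the child or the parent is $H$, there is a mask group on which the child is of order $K$ and the parent vanishes. The fitted rate there is one, which gives the bound. Otherwise the pair is $W,W'$, and we use the heads in the two $W$-masks. The child is of order $K$ in both, while the parent's values are in the ratio $3:2$, up to $o(1)$. So either the log-rates in one group are all at most $0.9\log K$, or those in the other are all at least $1.1\log K$. Both cases give the bound.

Call a graph *orderly* if:

- its ordinal nodes are sources;
- its core nodes have admissible parent sets;
- each auxiliary node $v$ that has parents has a designated non-auxiliary parent $a$, its *anchor*, with $\mathcal L_v(\{a\})\le\mathcal L_v(\emptyset)$.

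The empty graph is orderly. In an orderly graph no edge leaves the set of auxiliary nodes. Consequently, adding an edge from an indicator to a core node, or adding or reversing a star edge, preserves acyclicity.

A *background move* changes only the parents of auxiliary nodes and does not delete an anchor. A background move made by the search preserves orderliness. Indeed, the first parent of an auxiliary node is non-auxiliary, so it arrives by an improving addition and can serve as the anchor.

No other move from an orderly graph lowers the loss of an auxiliary node. Such a move can only remove a parent from that node. Then either the remaining set is nonempty, or the removed parent was the anchor.

**Step 4: The first moves.** Write $Z_1,Z_2$ for the indicators of $\{p_1,t_0\}$ and $[p_1]$, and $w_1,w_2$ for their weights. Let $w_3$ be the value of $f_\beta(\{X_{t_0}\})$ for the first clause. Since $\log(1+e^{-3})/\log2\approx0.070$, property 1 gives
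$$0.31\le w_2/w_1\le0.36,\qquad 0.06\le w_3/w_1\le0.08 .$$
We claim that the first three non-background moves add
$$e_1:Z_1\to Y,\qquad e_2:X_{p_1}\to Y,\qquad e_3:Z_2\to X_{p_1},$$
with $e_1$ before $e_2$. Ignore terms that are $o(w_1)$. These include the losses of all non-auxiliary nodes other than $Y$ and $X_{p_1}$. Lemma 2 gives the following.

- The loss of $Y$ is at least $9w_1$ without $Z_1$, and it is $w_1$ with $Z_1$ alone. Adding $X_{p_1}$ then makes it zero, while any other addition leaves at least $w_3$.
- The loss of $X_{p_1}$ is at least $9w_2$ without $Z_2$, and it is $w_2$ with $Z_2$ alone.

So the best additions at $Y$ are first $e_1$ and then $e_2$, and each gains at least $w_1$. The best first addition at $X_{p_1}$ is $e_3$, and any later one gains at most $w_2<w_1$. Deleting one of the three edges, or reversing $e_1$ or $e_3$, increases the loss. Reversing $e_2$ increases the loss if $e_3$ is present, and is worse than adding $e_3$ otherwise. This proves the claim, and the star is now in the starting state of Lemma 1.

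**Step 5: The search performs the repairs.** For the first clause, $f_\beta$ equals
$$(w_1-w_3)\,\mathbb 1\{\{p_1,t_0\}\text{ is unsatisfied}\}+w_3\,\mathbb 1\{\{p_1\}\text{ is unsatisfied}\}.$$
Assign the weights $w_1-w_3$, $w_2$, $w_3$ to the first three clauses of (2). The sum of all $f_\beta$ is then the total weight of the unsatisfied clauses. Each weight is at least twice the sum of the later weights, even when the terms of that sum beyond the third clause are multiplied by $m^5$.

Call a clause beyond the third *open* if its indicator is not a parent of its owner. The first three clauses are not open. Let $\beta^*$ be the first clause that is open or has a repair, and let $w^*$ be its weight. A move is *intended* if it adds the missing indicator edge when $\beta^*$ is open, or if it repairs $\beta^*$ when $\beta^*$ is not open.

Let $J$ be the total weight of the unsatisfied clauses before $\beta^*$. Ignore terms that are $o(w^*)$, which include the ordinal losses and changes in the penalty. An intended move leaves the auxiliary losses unchanged. By (3), it results in a total core loss of at most $J+\frac32w^*$ if $\beta^*$ is open, and at most $J+\frac12w^*$ otherwise.

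Now consider any other non-background move, or no move at all. By Step 3 it does not lower the auxiliary losses, and (4) applies to the resulting graph.

- Suppose it changes the status of a clause before $\beta^*$. The first such clause must be falsified, since otherwise the move would repair it. That clause weighs at least twice as much as all later clauses together, so the core loss is at least $J+2w^*$.
- Otherwise, if $\beta^*$ was open it remains open, and the core loss is at least $J+9w^*$. If it was not open it remains unsatisfied, and the core loss is at least $J+w^*$.

Thus, while $\beta^*$ exists, the search does not stop and makes only intended or background moves. The graph stays orderly. Only finitely many background moves are possible, because the BIC strictly decreases. The star therefore follows the process of Lemma 1 to its end, and the edge between $Y$ and $X_{p_{m+1}}$ is reversed at least $2^m\ge2^{d/22}$ times. Each reversal lowers the BIC by at least $(1-o(1))w^*\ge n$. □

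### C. Proof of Theorem 2

Let $\ell_v(S)$ be the least expected loss of one observation. The expected loss is finite and convex in the fitted parameters; for ordinal nodes, see [14]. By full support, it tends to infinity as the parameters leave every compact subset of their domain. Hence the minimum is attained and is continuous in the true parameters. Moreover $\mathcal L_v(S)/n\to\ell_v(S)$ almost surely, since pointwise convergence of convex functions is locally uniform.

Take $O$ uniform, and give each $X_j$ the rate $\mu=e^{\alpha O}$. Put $\lambda=e^{3\alpha}$. Give $Y$ the thresholds $(0,1)$ and the predictor $b(X_1-X_2)/\sqrt\lambda$. We fix a small $b>0$ and let $\alpha\to\infty$. Call a count *central* if it is within $2\sqrt\mu$ of $\mu$.

*(i) If $O\in S$, then $\ell_{X_j}(S)\le1$. Otherwise $\ell_{X_j}(S)\to\infty$.*

The first bound follows by using the true rate. For the second, condition on $O=o$. With probability bounded below, $Y=1$ and both counts are central. On this event the fitted log-rate has the form $\gamma x+\delta$, where $x$ is the other count. If the loss stayed bounded along a subsequence, there would be central values $x_o$ with $\gamma x_o+\delta=\alpha o+O(1)$ for $o=1,2,3$. Taking differences gives both $\gamma e^{2\alpha}\sim\alpha$ and $\gamma e^{3\alpha}\sim\alpha$, which is impossible.

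*(ii) If $O\in S$ and $Y\notin S$, then $\ell_{X_j}(S)-\ell_{X_j}(S\cup\{Y\})\ge cb^2-o(1)$.*

The best fit with parents $S$ is the true rate. Adding $\Delta=\tau Y/\sqrt\lambda$ to its logarithm gains
$$\mathbb E\big[(X_j-\mu)\Delta-\mu(e^\Delta-1-\Delta)\big]\to\tfrac13\big(\tau\,\mathbb E[\xi_j\tilde Y]-\tfrac12\tau^2\,\mathbb E[\t Y^2]\big).$$
Here $\xi_1,\xi_2$ are independent standard normal variables, and $\tilde Y$ is ordinal with thresholds $(0,1)$ and predictor $b(\xi_1-\xi_2)$. Gaussian integration by parts gives $|\mathbb E[\xi_j\tilde Y]|\ge cb$ for small $b$. Optimizing over $\tau$ proves (ii).

*(iii) If $S\subseteq\{O,X_j\}$, then $h-o(1)\le\ell_Y(S)\le h+Cb^4$, where $h$ is the conditional entropy of $Y$ given $O$.*

Given $O$, the true predictor is symmetric with variance at most $2b^2$. The zero predictor therefore reproduces the conditional probabilities of $Y$ to within $O(b^2)$, which gives the upper bound.

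For the lower bound, the case of empty $S$ is immediate. Otherwise let $\eta=\gamma X_j+\delta O$ be the best predictor. Given $O$ and a central $X_j$, both $Y=1$ and $Y=3$ have probability bounded below. Their losses are at least $\eta$ and $-\eta$, respectively. Since the expected loss is bounded, there are central values $x_o$ with $\gamma x_o+\delta o=O(1)$ for $o=1,3$. Hence $\gamma=O(1/\lambda)$. So $\eta$ differs from a function of $O$ by $o(1)$ in mean absolute value. The ordered logit loss is $1$-Lipschitz in $\eta$, which proves (iii).

Choose $b$ small and then $\alpha$ large. For some $g>0$, the following strict inequalities hold.

- The loss of $X_j$ is below $2$ with parent $O$, and above $20$ without it.
- The gains in (ii) exceed $2g$.
- The losses in (iii) differ by less than $g$.

They persist on an open set of parameters. There they also hold for $\mathcal L_v(S)/n$ with probability tending to one, while the penalty is $o(n)$.

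The first two moves must add $O\to X_1$ and $O\to X_2$. The total loss is then below $8n$, so neither edge is ever removed. Consider the first move that would create an edge $X_j\to Y$. If it is a reversal, it loses more than $2gn$ at $X_j$ and gains less than $gn$ at $Y$. If it is an addition, then adding $Y\to X_j$ is better. That addition is legal, because no Poisson node yet has an ordinal child.

Thus no edge $X_j\to Y$ is ever created. The search cannot stop while either edge $Y\to X_j$ is missing, so its output contains both.

By Appendix VII-A, almost all networks in this open set are identifiable. For these, no DAG containing $Y\to X_1$ represents the distribution. There are finitely many such DAGs and their population minima are attained. Each of their total losses therefore exceeds that of the true graph by a positive constant, which gives the BIC gap of $\Omega(n)$. □

## References

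[1] J. Shaska, U. Mitra, Y. Wang, and C. K. Johnson, "Ordinal-Poisson causal discovery," 2025.

[2] Y. Ni and B. Mallick, "Ordinal causal discovery," in *Proc. Uncertainty in Artificial Intelligence*, 2022, pp. 1530–1540.

[3] G. Park and G. Raskutti, "Learning large-scale Poisson DAG models based on overdispersion scoring," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[4] S. Mishra and U. Mitra, "On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models," arXiv:2609.17942, 2026.

[5] C. Deng, I. Lee, and B. Aragam, "Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization," arXiv:2611.11667, 2026.

[6] D. M. Chickering, "Optimal structure identification with greedy search," *Journal of Machine Learning Research*, vol. 3, pp. 507–554, 2002.

[7] G. Rajendran, B. Kivva, M. Gao, and B. Aragam, "Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

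[8] D. M. Chickering, D. Heckerman, and C. Meek, "Large-sample learning of Bayesian networks is NP-hard," *Journal of Machine Learning Research*, vol. 5, pp. 1287–1330, 2004.

[9] S. Ordyniak and S. Szeider, "Parameterized complexity results for exact Bayesian network structure learning," *Journal of Artificial Intelligence Research*, vol. 46, pp. 263–302, 2013.

[10] M. W. Krentel, "On finding and verifying locally optimal solutions," *SIAM Journal on Computing*, vol. 19, no. 4, pp. 742–749, 1990.

[11] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM Journal on Computing*, vol. 20, no. 1, pp. 56–87, 1991.

[12] D. A. Cohen, M. C. Cooper, A. Kaznatcheev, and M. Wallace, "Steepest ascent can be exponential in bounded treewidth problems," *Operations Research Letters*, vol. 48, no. 3, pp. 217–224, 2020.

[13] T. Silander and P. Myllymäki, "A simple approach for finding the globally optimal Bayesian network structure," in *Proc. Uncertainty in Artificial Intelligence*, 2006.

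[14] J. W. Pratt, "Concavity of the log likelihood," *Journal of the American Statistical Association*, vol. 76, no. 373, pp. 103–106, 1981.
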